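# A sharp growth condition for the worst-case stability of evolving fuzzy systems with averaged rule initialisation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Evolving fuzzy system; Recursive least squares; Streaming data; Stability

## Abstract

In this paper, the stability theorem of the self-adaptive fuzzy learning (SAFL) system is extended to rule bases that never stop evolving. The systems considered start each new rule from the mean of the existing consequents and learn by fuzzily weighted recursive least squares. As in the original analysis, the same weights serve for prediction and updating. Let $B_k$ count the rules created up to time $k$, and $N_k$ those present. The average squared prediction error is proved to stay bounded on all bounded data if $B_k-B_j\le CN_j(k/j)^\theta$ for some $\theta<1$ and all large $j\le k$. The original bound is the case $C=0$. Provided that every cycle creating a new rule ends with at least two rules, the condition is also necessary in the worst case over data, weights and choices of pruned rules. Finally, SAFL itself, with its recommended settings, is shown to be unstable on an explicit bounded stream, although it never holds more than two rules.

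## 1. Introduction

Evolving fuzzy systems (EFSs) predict from data streams with a collection of local linear models, which are created and discarded as the data change. Their consequents are commonly learned by the fuzzily weighted recursive least squares (RLS) algorithm [1]. Many structural schemes have been built on this basis [12], and new ones continue to appear [9]. Since a stream has no end, a guarantee for an EFS should allow its structure to change infinitely often.

Rong et al. [10] analysed the stability of EFSs through a quadratic Lyapunov function. Gu and Shen [5] adapted this approach to local consequent learning when introducing SAFL. Their main theorem bounds the limiting average squared error by $\tau_0^2/\beta^*$, where $\tau_0$ bounds the inherent errors of the rules and $\beta^*$ is the smallest RLS normalising factor. Their second theorem treats the addition or removal of one rule. Repeating it covers finitely many changes. However, the argument discards the initial Lyapunov value of every rule, and the sum of these values need not be negligible when infinitely many rules are created.

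More is known about a single RLS predictor. Hassibi and Kailath [7] bounded its worst-case gain from disturbances to prediction errors. Zhdanov and Vovk [16] established an exact loss identity, implicit in [2]. Using a lemma from [8], they deduced that RLS asymptotically matches the best linear predictor on bounded inputs; see [15] for kernels. It is also well known that bounded disturbances cause parameter drift and bursting under weak excitation [11,13,14]. None of these results concerns predictors that inherit parameters from one another. Inheritance copies a drifted consequent, so that the same error can be paid for many times.

This paper determines how much copying can be tolerated. Its main contributions are the following.

1. The bound of [5] is extended to infinitely many additions and removals under an explicit growth condition, with inherent errors bounded only in mean square (Theorem 1). As in [5], the same weights are used for prediction and updating.
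2. The growth condition is proved necessary in the worst case over data, weights and pruned rules, provided that a cycle creating a new rule never ends with a single rule (Theorem 2).
3. SAFL, with its own firing strengths and pruning test, is shown to have an average error of order at least $k^{1-\epsilon}$ on a bounded stream (Theorem 3). Thus the conclusion of [5] fails without a restriction on structural evolution.

Section 2 sets out the model. Section 3 introduces the growth condition and two lemmas. Section 4 proves sufficiency and necessity, Section 5 examines SAFL itself, and Section 6 concludes.

## 2. Problem statement

The stream consists of inputs $x_k\in\mathbb R^L$ and targets $y_k\in\mathbb R$, and $\bar x_k=[1,x_k^T]^T$. Rules are numbered in order of creation, and rule $n$ is created in cycle $I_n$. Fix $\Omega_0>0$. Cycle 1 only creates rule 1, with $a_{1,0}=0$, $\Theta_{1,0}=\Omega_0\mathrm I$, $\mathcal A_1=\{1\}$ and $\lambda_{1,1}=0$. Each cycle $k\ge2$ has three stages.

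**Stage 1. Rule creation.** At most one rule $n$ is created, with

$$a_{n,k-1}=\frac1{|\mathcal A_{k-1}|}\sum_{m\in\mathcal A_{k-1}}a_{m,k-1};\qquad \Theta_{n,k-1}=\Omega_0\mathrm I.\tag{1}$$

**Stage 2. Rule removal.** Any of the rules may be removed, leaving a nonempty rule base $\mathcal A_k$.

**Stage 3. Prediction and updating.** Weights $\lambda_{n,k}\ge0$ are chosen, which sum to one and vanish outside $\mathcal A_k$. The rule errors are $e_{n,k}=y_k-\bar x_k^Ta_{n,k-1}$, and the system error is $e_k=\sum_n\lambda_{n,k}e_{n,k}$. The update is

$$\Theta_{n,k}^{-1}=\Theta_{n,k-1}^{-1}+\lambda_{n,k}\bar x_k\bar x_k^T;\qquad a_{n,k}=a_{n,k-1}+\lambda_{n,k}\Theta_{n,k}\bar x_ke_{n,k}.\tag{2}$$

Eqns. (1) and (2) are Eqns. (17), (21) and (22) of [5]. Further notation is collected in Table 1. If $\|\bar x_k\|\le R$ for all $k$, then $\beta^*\ge1/(1+\Omega_0R^2)>0$.

**Table 1.** Key notations.

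| Notation | Definition |
|---|---|
| $N_k$ | Number of rules in $\mathcal A_k$ |
| $B_k$ | Number of rules created in cycles $1,\dots,k$ |
| $E_k$ | Average prediction error, $\frac1k\sum_{j\le k}e_j^2$ |
| $h_{n,k}$ | $\lambda_{n,k}\bar x_k^T\Theta_{n,k-1}\bar x_k$ |
| $\beta_{n,k}$ | $1/(1+h_{n,k})$ |
| $\beta^*$ | $\inf_{n,k}\beta_{n,k}$ |

**Assumption 1.** There are vectors $\alpha_n$ with $\|\alpha_n\|\le A<\infty$ whose inherent errors $\varepsilon_{n,j}=y_j-\bar x_j^T\alpha_n$ satisfy

$$\limsup_{k\to\infty}\frac{W_k}k\le\tau_0^2,\qquad W_k=\sum_{j\le k}\sum_n\lambda_{n,j}\varepsilon_{n,j}^2.$$

This is weaker than the rule-wise bound $|\varepsilon_{n,j}|\le\tau_0$ used in [5, Eqns. (27) and (31)]. Every bounded target sequence satisfies it with $\alpha_n=0$.

The sequence $(B_k,N_k)_{k\ge1}$ is called the *schedule*. A *run* of a schedule is any choice of data, weights and removed rules consistent with it. A schedule is *stable* if $\limsup E_k<\infty$ in every run with bounded inputs and targets. It is *proper* if $N_{I_n}\ge2$ for all $n\ge2$. The problem is to characterise the stable schedules.

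**Remark 1.** Stage 3 uses one set of weights, as does the proof in [5, Eqns. (28)–(31)]. Algorithm 1 of [5] issues its output before the structural step and then recomputes the weights. That step does not use $y_k$, so issuing the output after it fits the present model and changes no parameter. Theorem 1 applies to SAFL with this timing. Theorem 3 holds with either timing.

## 3. Structural evolution

### 3.1. Growth condition

**Condition G.** There exist $C\ge0$, $0\le\theta<1$ and $j_0$ such that

$$B_k-B_j\le CN_j\,(k/j)^\theta\qquad\text{for all }k\ge j\ge j_0.\tag{3}$$

**Remark 2.** Condition G holds in each of the following cases.

*a)* Finitely many rules are created. Then $C=0$ is admissible.

*b)* No rule is removed and $B_k=\lfloor k^\theta\rfloor$ with $\theta<1$. Then $C=2$ is admissible.

*c)* $\sup_j(B_{2j}-B_j)<\infty$. Then $B_k-B_j=O(1+\ln(k/j))$. For bounded $N_j$, this case is equivalent to Condition G.

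*d)* $(B_{2j}-B_j)/N_j\to0$. Then every $C>0$ is admissible with $\theta=1/2$. Indeed, suppose $B_{2j}-B_j\le\eta N_j$ for $j\ge j_0$, where $\eta\le0.4$. Then $N_{2j}\le\sqrt2N_j$, so

$$B_k-B_j\le\eta N_j\sum_{i\ge0:\,2^ij<k}2^{i/2}\le4\eta N_j(k/j)^{1/2}.$$

### 3.2. Propagation of inherited errors

The first lemma controls repeated averaging, whichever rules survive. Its first step is Hardy's inequality [6].

**Lemma 1.** *Let $1\le p\le q$ be integers and let $H>0$. For $p<n\le q$, let $S_n\subseteq\{1,\dots,n-1\}$ satisfy $|S_n|\ge(q-n+1)/H$. Given $f\in[0,\infty)^q$, put $u_n=0$ for $n\le p$ and*

$$u_n=\frac1{|S_n|}\sum_{m\in S_n}(u_m+f_m),\qquad p<n\le q.$$

*Then $\|u\|\le4\sqrt H(2H+1)\|f\|$.*

**Proof.** Let $(Pv)_n$ be the mean of $v$ over $S_n$ if $n>p$, and zero otherwise. The matrix $P$ is strictly lower triangular, so $u=\sum_{l\ge0}P^{l+1}f$.

Let $f^*$ equal the $i$th largest entry of $f$ on $(i-1,i]$, and zero on $(q,\infty)$. For $t>0$, define the nonincreasing functions

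$$g_0(t)=\int_0^1f^*(\xi t/H)\,d\xi;\qquad g_{l+1}(t)=\int_0^1g_l(t+\xi t/H)\,d\xi.$$

Minkowski's integral inequality in $L^2(0,\infty)$ gives $\|g_0\|_2\le2\sqrt H\|f\|$ and $\|g_{l+1}\|_2\le\rho\|g_l\|_2$, where

$$\rho=\int_0^1(1+\xi/H)^{-1/2}d\xi=1-(\sqrt{H+1}-\sqrt H)^2\le1-\frac1{4H+2}.$$

It is claimed that $(P^{l+1}f)_n\le g_l(q-n+1)$ for all $n\le q$. This is trivial for $n\le p$. Otherwise, write $t=q-n+1$ and $\nu=|S_n|\ge t/H$. For $l=0$, a mean of $\nu$ entries of $f$ is at most $\int_0^1f^*(\xi\nu)\,d\xi\le g_0(t)$. For the inductive step, the numbers $q-m+1$ with $m\in S_n$ are distinct integers exceeding $t$. Hence

$$(P^{l+2}f)_n\le\frac1\nu\sum_{i=1}^\nu g_l(t+i)\le\int_0^1g_l(t+\xi\nu)\,d\xi\le g_{l+1}(t).$$

By the claim and monotonicity, $\|P^{l+1}f\|\le\|g_l\|_2\le2\sqrt H\rho^l\|f\|$. Summing over $l$ completes the proof. ∎

### 3.3. Schedules violating the condition

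For $t<k$, define

$$Q_t=\sum_{j=1}^t\frac1{\min_{j\le i\le t}N_i};\qquad D_{t,k}=\sum_{n:\,t<I_n\le k}\left(\frac{\min_{t\le i<I_n}N_i}{N_{I_n-1}}\right)^2.\tag{4}$$

In Section 4.2, $Q_t$ will measure the squared drift that can be stored by time $t$, and $D_{t,k}$ the number of times it is subsequently copied. Note that $Q_t\ge t/N_t$ and $D_{t,k}\le k$.

**Lemma 2.** *If Condition G fails, then $\sup_{t<k}Q_tD_{t,k}/k=\infty$.*

**Proof.** Suppose that $Q_tD_{t,k}\le\Gamma k$ for all $t<k$, and put $\Gamma'=8\Gamma+2$. The first step is to show that

$$N_kQ_k\le\Gamma'k\qquad\text{for all }k.\tag{5}$$

This is clear if $N_k=1$. Otherwise, let $t<k$ be the last time before $k$ with $N_t\le N_k/2$. The rule base grows by at most one rule per cycle, so $N_t=\lfloor N_k/2\rfloor$. Moreover, for each $r=N_t,\dots,N_k-1$, some rule is created in $(t,k]$ from a base of size $r$. It contributes $(N_t/r)^2\ge1/4$ to $D_{t,k}$. Thus $D_{t,k}\ge N_k/8$, and $N_kQ_t\le8\Gamma k$. Since $N_i>N_k/2$ on $(t,k]$, one also has $Q_k\le Q_t+2k/N_k$. This proves (5).

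Next, (5) is turned into a power bound, in the spirit of the Bari–Stechkin lemma [3]. Fix $k$. For $j\le k$, put $\ell_j=\min_{j\le i\le k}N_i$ and $q_j=\sum_{i\le j}1/\ell_i$. For $i\le j$,

$$\frac{\ell_j}{\ell_i}=\max\left\{1,\frac{\ell_j}{\min_{i\le r\le j}N_r}\right\}\le\frac{N_j}{\min_{i\le r\le j}N_r}.$$

Summing over $i$ gives $\ell_jq_j\le N_jQ_j\le\Gamma'j$. Therefore $q_{j-1}=q_j-1/\ell_j\le q_j\exp(-1/(\Gamma'j))$. As $\sum_{j<i\le k}1/i\ge\ln(k/(2j))$, it follows that

$$\frac j{N_j}\le q_j\le q_k\left(\frac{2j}k\right)^{1/\Gamma'}\le\frac{2\Gamma'k}{N_k}\left(\frac jk\right)^{1/\Gamma'}.$$

With $\theta=1-1/\Gamma'\in[1/2,1)$, this reads

$$N_k\le2\Gamma'N_j(k/j)^\theta\qquad\text{for all }j\le k.\tag{6}$$

By (6), each term of $D_{j,2j}$ is at least $(4\Gamma')^{-2}$. On the other hand, $D_{j,2j}\le2\Gamma j/Q_j\le2\Gamma N_j$. Hence $B_{2j}-B_j\le32\Gamma\Gamma'^2N_j$. Applying this at the times $2^ij<k$ and using (6) again yields

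$$B_k-B_j\le\frac{64\Gamma\Gamma'^3}{1-2^{-\theta}}\,N_j(k/j)^\theta,$$

which is Condition G. ∎

## 4. Stability analysis

### 4.1. Sufficiency

**Theorem 1.** *For the system of Section 2, let Assumption 1 and Condition G hold. Put*

$$\psi=4\sqrt{2C}\,(4C+1);\qquad K=4\left(\psi+\frac{3\sqrt{2C}\,(1+\psi)}{1-\theta}\right)^2.$$

*a) If $\beta^*>0$, then*

$$\limsup_{k\to\infty}E_k\le(1+K)\frac{\tau_0^2}{\beta^*}.\tag{7}$$

*b) If the inputs are bounded, then $\limsup_k\frac1k\sum_{j\le k}|e_j|\le\sqrt{1+K}\,\tau_0$.*

*c) If the inputs are bounded and finitely many rules are created, then $\limsup_kE_k\le\tau_0^2$.*

*In a) and b), $K$ may be replaced by zero whenever $(B_{2j}-B_j)/N_j\to0$.*

**Proof.** As in [5,10], let $\tilde a_{n,k}=\alpha_n-a_{n,k}$ and $T_{n,k}=\tilde a_{n,k}^T\Theta_{n,k}^{-1}\tilde a_{n,k}$. Drop the indices $n,k$ from scalars. Eqn. (2) gives

$$\tilde a_{n,k}=\tilde a_{n,k-1}-\lambda\beta e\,\Theta_{n,k-1}\bar x_k;\qquad \bar x_k^T\tilde a_{n,k-1}=e-\varepsilon;\qquad \bar x_k^T\tilde a_{n,k}=\beta e-\varepsilon.$$

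These yield the identity in [5, Eqn. (37)]:

$$\begin{aligned}T_{n,k}-T_{n,k-1}&=-2\lambda\beta e(e-\varepsilon)+\lambda\beta(1-\beta)e^2+\lambda(\beta e-\varepsilon)^2\\&=\lambda\varepsilon^2-\lambda\beta e^2.\end{aligned}\tag{8}$$

Put $s_n=\|\tilde a_{n,I_n-1}\|/\sqrt{\Omega_0}$, so that $s_n^2$ is the initial Lyapunov value of rule $n$. Summing (8) over rules and cycles gives

$$\sum_{j\le k}\sum_n\lambda_{n,j}\beta_{n,j}e_{n,j}^2\le W_k+J_k,\qquad J_k=\sum_{n\le B_k}s_n^2.\tag{9}$$

The main task is to prove

$$\limsup_{k\to\infty}J_k/k\le K\tau_0^2.\tag{10}$$

If $C=0$, then $J_k$ is eventually constant. Assume therefore that $C>0$.

*Inheritance inequality.* For $m\le B_k$, define

$$f_m^{(k)}=\Big(\sum_{I_m\le j\le k}\lambda_{m,j}\varepsilon_{m,j}^2\Big)^{1/2}+\frac{2A}{\sqrt{\Omega_0}}.$$

Since $\Theta_{m,j}\preceq\Omega_0\mathrm I$, one has $\|\tilde a_{m,j}\|^2\le\Omega_0T_{m,j}$. Combining this with (1), (8) and $\|\alpha_n-\alpha_m\|\le2A$ gives

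$$s_n\le\frac1{N_{I_n-1}}\sum_{m\in\mathcal A_{I_n-1}}\big(s_m+f_m^{(k)}\big),\qquad 2\le n\le B_k.\tag{11}$$

Also, $\|f^{(k)}\|\le\sqrt{W_k}+2A\sqrt{B_k/\Omega_0}$, and (3) implies $B_k=O(k^\theta)$. Given $\tau>\tau_0$, there is thus an integer $t_0\ge j_0$ such that $\|f^{(k)}\|\le\tau\sqrt k$ for all $k\ge t_0$.

*One doubling of time.* Let $t_i=2^it_0$ and $\bar s_i=\max\{s_n:I_n\le t_i\}$. For $i\ge1$, let

$$\mathcal E_i=\{n:t_{i-1}<I_n\le t_i\};\qquad \nu_i=\min_{t_{i-1}\le j<t_i}N_j.$$

For $n\in\mathcal E_i$, inequality (3) with $j=I_n-1$ and $k=t_i$ gives $B_{t_i}-n+1\le2CN_{I_n-1}$. Lemma 1 therefore applies with

$$p=B_{t_{i-1}},\quad q=B_{t_i},\quad S_n=\mathcal A_{I_n-1},\quad H=2C,\quad f=f^{(t_i)}.$$

The resulting vector satisfies $\|u\|\le\psi\tau\sqrt{t_i}$. Induction on $n$ in (11) shows that

$$s_n\le\bar s_{i-1}+u_n\qquad(n\le B_{t_i}).\tag{12}$$

By the Cauchy–Schwarz inequality, $u_n\le\|u+f\|/\sqrt{\nu_i}$. Iterating (12) over the doublings gives

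$$\bar s_i\le\bar s_0+(1+\psi)\tau\sum_{l=1}^i\sqrt{t_l/\nu_l}.\tag{13}$$

*Summation over doublings.* For $1\le l<i$, apply (3) from a time at which $\nu_l$ is attained. This gives $|\mathcal E_i|\le2C\nu_l2^{\theta(i-l)}$. Hence, by (12) and (13),

$$\begin{aligned}\Big(\sum_{n\in\mathcal E_i}s_n^2\Big)^{1/2}&\le\sqrt{|\mathcal E_i|}\,\bar s_{i-1}+\psi\tau\sqrt{t_i}\\&\le\bar s_0\sqrt{B_{t_i}}+\tau\sqrt{t_i}\Big(\psi+\sqrt{2C}(1+\psi)\sum_{r\ge1}2^{-r(1-\theta)/2}\Big).\end{aligned}$$

The series is at most $3/(1-\theta)$, and $B_{t_i}=o(t_i)$. Thus $\sum_{n\in\mathcal E_i}s_n^2\le(K\tau^2/4+o(1))t_i$. If $t_{i-1}<k\le t_i$, then $t_1+\dots+t_i<4k$. Summing and letting $\tau\downarrow\tau_0$ proves (10).

*Part a).* By convexity, $e_j^2\le\sum_n\lambda_{n,j}e_{n,j}^2$. Inequalities (9) and (10) now give (7).

*Part b).* Let $\|\bar x_j\|\le R$. The Cauchy–Schwarz inequality and (9) give

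$$\Big(\sum_{j\le k}|e_j|\Big)^2\le(W_k+J_k)\Big(k+\sum_{j\le k}\sum_nh_{n,j}\Big).$$

Here $h_{n,j}\le(1+\Omega_0R^2)\ln(1+h_{n,j})$. By the matrix determinant lemma,

$$\prod_{I_n\le j\le k}(1+h_{n,j})=\det(\Omega_0\Theta_{n,k}^{-1})\le(1+\Omega_0R^2k)^{L+1}.$$

The double sum is therefore $O(B_k\ln k)=o(k)$, and b) follows from (10).

*Part c).* For each $n$, the quantities

$$\operatorname{tr}\Theta_{n,j-1}-\operatorname{tr}\Theta_{n,j}=\lambda_{n,j}\beta_{n,j}\|\Theta_{n,j-1}\bar x_j\|^2$$

are summable over $j$. Since $\beta^*>0$, it follows that $h_{n,j}\le R\sqrt{\lambda_{n,j}}\|\Theta_{n,j-1}\bar x_j\|\to0$. There are finitely many rules, so $\min_n\beta_{n,j}\to1$ and $J_k$ is bounded. Inequality (9) gives c).

The final assertion follows from Remark 2d), because $K\to0$ as $C\to0$ with $\theta=1/2$. ∎

**Remark 3.** Setting $C=0$ in (7) recovers the bound of [5]. Part c) adapts the single-predictor argument of [8,16]. Its constant cannot be lowered, since each target may be chosen from $\{\pm\tau_0\}$ at distance at least $\tau_0$ from the output. The new estimate is (10).

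### 4.2. Necessity

**Theorem 2.** *Fix $X,\tau_0>0$ and a schedule with $B_k\to\infty$. Consider runs with $\|x_k\|\le X$ and $|y_k|\le\tau_0$ for all $k$.*

*a) Some such run has $\limsup_kE_k\ge\Omega_0X^2\tau_0^2/4$.*

*b) If the schedule is proper and violates Condition G, some such run has $\limsup_kE_k=\infty$.*

*Consequently, a proper schedule is stable if and only if it satisfies Condition G.*

**Proof.** It suffices to take $L=1$, as further coordinates can be set to zero. Write consequents as $[c,v]^T$, with intercept $c$ and slope $v$, and put $\omega=1/\Omega_0$. A sample is *given* to a rule when that rule has weight one.

*Reduction to a zero past.* Once inputs, weights and removals are fixed, the covariance matrices are determined and the errors are linear in the targets. Suppose a run has been built up to cycle $k_0\ge1$. Replace its targets by zeros, so that all consequents vanish at $k_0$. Suppose that this auxiliary run can be continued, within the data bounds, to a cycle $k$ with $E_k\ge\Lambda$.

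Append the same inputs, weights and removals to the original run, together with either the same new targets or their negatives. By the parallelogram law, one of these choices gives $E_k\ge\Lambda$. The procedure can be repeated indefinitely. It is thus enough to construct a continuation from a zero past for every $\Lambda$ below the claimed value.

*Part a).* Feed $(x,y)=(0,0)$ until a cycle $I>k_0$ in which a rule is created, and retain that rule. Starting in cycle $I$, give it $m$ pairs of samples $(\delta,\tau_0),(-\delta,-\tau_0)$, where $2m\delta^2=\omega$ and $m$ is large enough that $\delta\le X$. Its inverse covariance matrix becomes $\operatorname{diag}(\omega+2m,2\omega)$, and its consequent becomes $[0,\tau_0/(2\delta)]^T$. Now give it $(X,0)$. Then

$$E_{I+2m}\ge\frac{2m}{I+2m}\cdot\frac{\Omega_0X^2\tau_0^2}4,$$

and $m$ can be arbitrarily large.

*Part b).* The continuation has three phases.

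**Phase 1. Preparation.** Call the rules created up to $k_0$ *old*. Feed $(0,0)$ with any weights, and always remove the oldest rules first. If the schedule has infinitely many removals, all old rules eventually disappear. Otherwise $N_j\to\infty$. In either case there is $k_1\ge k_0$ such that the number $p$ of old rules in $\mathcal A_{k_1}$ satisfies $N_j\ge2p$ for all $j\ge k_1$. At $k_1$ all consequents vanish, and each rule that is not old has a diagonal inverse covariance matrix with second entry $\omega$.

By Lemma 2, choose $t<k$ with $Q_tD_{t,k}/k$ as large as desired. Since $D_{t,k}\le k$, the number $Q=Q_t$ is then large too. In particular, it may be assumed that

$$t\ge Q\ge2(k_1+1);\qquad \delta:=\sqrt{\omega/(9Q)}\le X.$$

Put $\eta=\tau_0/2$ and $\ell_j=\min_{j\le i\le t}N_i$.

**Phase 2. Drift, in cycles $k_1<j\le t$.** Always remove the youngest rules first. Call the $\ell_j$ oldest rules of $\mathcal A_j$ the *core*. Core rules keep their positions in order of age until time $t$, when the core is all of $\mathcal A_t$. If the core grows in cycle $j$, then $N_{j-1}=\ell_{j-1}$ and $N_j=\ell_j=\ell_{j-1}+1$. The entering rule is then created from exactly the previous core, so its entry does not change the mean slope of the core.

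Let $m=\lfloor(t-k_1)/2\rfloor$. For $1\le i\le m$, give both cycles $k_1+2i-1$ and $k_1+2i$ to the rule in position $p+\lceil i/Q\rceil$. This rule is not old. It belongs to the core, because $j=k_1+2i-1$ satisfies $Q\ge j/\ell_j\ge2i/\ell_j$, whence

$$p+\lceil i/Q\rceil\le\lfloor\ell_j/2\rfloor+\lceil\ell_j/2\rceil=\ell_j.$$

No rule receives more than $\lceil Q\rceil\le2Q$ pairs.

Suppose the receiving rule has consequent $[c,v]^T$. Let $\zeta=-1$ if $c>0$, and $\zeta=1$ otherwise. Its two samples are

$$(-\zeta\delta,\ c-\zeta\delta v)\quad\text{followed by}\quad(\zeta\delta,\ c+\zeta\delta v+\zeta\eta).$$

The first has error zero and leaves the consequent unchanged. The second has error $\zeta\eta$. After both, the inverse covariance matrix is again diagonal, say $\operatorname{diag}(d_0,d_1)$, with $d_0\ge2$ and $\omega\le d_1\le\omega+4Q\delta^2\le2\omega$. By (2), the consequent changes by

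$$[\,\zeta\eta/d_0,\ \ \delta\eta/d_1\,]^T.\tag{14}$$

Hence all intercepts stay in $[-\eta/2,\eta/2]$ and all slopes stay nonnegative. Averaging in (1) preserves both properties.

Pair $i$ raises the mean core slope by $\delta\eta/(d_1\ell_{k_1+2i})$, so this mean never exceeds $Q\delta\eta/\omega$. Each core rule starts from the mean and gains at most $2Q\delta\eta/\omega$. Therefore $\delta v\le3Q\delta^2\eta/\omega=\eta/3$, and every target has modulus at most $\eta/2+\eta/3+\eta<\tau_0$.

If a cycle is left over, make it *idle* by giving some rule the sample $(0,c)$, where $c$ is its intercept. This changes no consequent.

The sequence $1/\ell_j$ is nonincreasing and at most one, so $Q\le k_1+1+2\sum_{i\le m}1/\ell_{k_1+2i}$. The last sum is thus at least $Q/4$. By (14), the mean slope $\bar v$ over $\mathcal A_t$ satisfies

$$\bar v\ge\frac{\delta\eta Q}{8\omega}=\frac{\tau_0}{48}\sqrt{\Omega_0Q}.\tag{15}$$

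**Phase 3. Copying, in cycles $t<j\le k$.** Assign to each rule the score $z=c+Xv+\eta/2$. Call the rules of $\mathcal A_t$ *marked*. Their scores are nonnegative, with mean at least $X\bar v$.

In every cycle, retain the newly created rule, if any. Also retain as many marked rules as possible, preferring larger scores. As the schedule is proper, at least $N_j/2$ places are available for marked rules in cycle $j$. Hence $\mathcal A_j$ contains at least $\frac12\min_{t\le i\le j}N_i$ marked rules.

In a cycle that creates a rule, give the new rule the sample $(X,-\eta/2)$. The system error is minus its score, and the update multiplies this score by $\beta_{n,j}>0$. Make every other cycle idle on a marked rule. Then all scores stay nonnegative, marked scores never change, and the surviving marked rules have mean score at least $X\bar v$. By (1), for $t<I_n\le k$,

$$|e_{I_n}|\ge\frac{X\bar v}2\cdot\frac{\min_{t\le i<I_n}N_i}{N_{I_n-1}}.$$

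Together with (4) and (15), this gives

$$E_k\ge\frac{\Omega_0X^2\tau_0^2}{96^2}\cdot\frac{Q_tD_{t,k}}k,$$

which can be made arbitrarily large. This proves b).

A schedule violating Condition G has $B_k\to\infty$ by Remark 2a). The final assertion thus follows from b) and from Theorem 1a) with $\alpha_n=0$. ∎

**Remark 4.** Pruning can destroy stability. Let rules be created in cycles $1,4,9,16,\dots$. Without removals, the schedule is stable by Remark 2b). Every proper schedule with these creation times and a bounded rule base is unstable by Remark 2c).

**Remark 5.** Taking $\Omega_0X^2>4$ in Theorem 2a) shows that Theorem 1c) extends to no schedule with infinitely many creations.

**Remark 6.** Properness cannot simply be omitted. Suppose $N_k=1$ for all $k$, and take $\alpha_n=0$. Replacing the sole rule does not increase its Lyapunov value. Eqn. (8) then gives $\beta^*\sum_{j\le k}e_j^2\le\sum_{j\le k}y_j^2$, however often replacements occur.

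## 5. Investigation of the SAFL system

Theorem 2 chooses the weights and removals freely. This section shows that instability also occurs when SAFL chooses them.

### 5.1. System setup

In SAFL [5], the firing strength of rule $n$ is $\mu_n=\exp(-\|x_k-p_n\|^2/\sigma_n^2)$. The prototype $p_n$ is the input that created the rule. The width $\sigma_n^2$ is the mean of two variances: the variance $V_k$ of $x_1,\dots,x_k$, and that of the cluster of rule $n$. With the recommended settings, $\Omega_0=1000$ and the system evolves as follows.

- A rule is created if all firing strengths are below $\exp(-1)$. Otherwise, $x_k$ joins the cluster of the strongest rule, whose firing strength is recomputed.
- A rule is removed once the mean of its firing strengths since creation falls below $0.05$. The creation cycle counts as strength one.
- The weight is shared proportionally among the fewest strongest rules that carry more than half of the total firing strength.

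### 5.2. Unstable streams

**Theorem 3.** *Consider SAFL with these settings, $L=1$, and either output timing of Remark 1. Let $\tau_0>0$. Prescribe $I_1=1$, $I_2=2$ and $I_{n+1}\ge I_n+21$ for $n\ge2$. In each case below there is a stream with $|x_k|\le1$ and $|y_k|\le\tau_0$, on which SAFL creates rules exactly in the cycles $I_n$, never holds more than two rules, and has the stated error.*

*a) If $\sup_j(B_{2j}-B_j)=\infty$, then $\limsup_kE_k=\infty$.*

*b) If $I_n=21n-40$ for $n\ge2$, and $0<\epsilon<1$, then $\liminf_kE_k/k^{1-\epsilon}>0$.*

**Proof.** Call $i$ *free* if neither $2i-1$ nor $2i$ is a prescribed creation time. Of any two consecutive integers, at least one is free. Take numbers $0\le\delta_i\le0.01/\sqrt{2i}$ with $\sum_i\delta_i^2<\infty$. The stream presents:

- the sample $(1,0)$ in each cycle $I_n$ with $n\ge2$;
- the samples $(\delta_i,\tau_0)$ and $(-\delta_i,-\tau_0)$ in cycles $2i-1$ and $2i$, for free $i$;
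- the sample $(0,0)$ in all other cycles.

Inputs other than 1 are called *small*. They satisfy $|x_k|\le0.01/\sqrt k$, and $p_1=x_1=0$. For $k\ge2$, the number $r$ of ones among $x_1,\dots,x_k$ lies in $[1,k/2]$. Hence

$$\frac{0.49}k\le0.99^2\,\frac{r(k-r)}{k^2}\le V_k\le\frac{1.01^2}4.$$

Suppose inductively that cluster 1 contains only small inputs, and that every other cluster consists of a single input 1. All cluster variances are then at most $10^{-4}$, so $0.24/k\le\sigma_n^2\le0.13$.

A small input therefore fires rule 1 above $0.99$, and a rule with prototype 1 below $\exp(-7)$. It joins cluster 1, after which the same bounds hold, and rule 1 receives the whole weight. The input 1 fires rule 1 below $\exp(-7)$. If rule 1 is alone, this input creates a rule, which receives the whole updating weight.

The new rule is removed by cycle $I_n+20$, because $(1+20\exp(-7))/21<0.05$. Rule 1 is never removed, as its mean firing strength is at least $0.99/2$. Thus rule 1 is alone when the next input 1 arrives, which closes the induction.

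Before cycle $I_n$, the inputs given to rule 1 sum to zero, and so do the targets. Its intercept is therefore zero. The new rule starts as a copy of rule 1, so under either timing the output in cycle $I_n$ is the slope of rule 1. Consequently,

$$|e_{I_n}|=\frac{2\tau_0\sum\delta_i}{\Omega_0^{-1}+2\sum\delta_i^2}\ge c_1\sum\delta_i,\tag{16}$$

where the sums run over free $i$ with $2i<I_n$, and $c_1>0$ does not depend on $n$.

For a), choose integers $j_l$, $l\ge1$, with $j_{l+1}\ge2j_l$ and $B_{2j_l}-B_{j_l}\ge8^l$. Put $\delta_i=0.01\cdot2^{-l}/\sqrt{j_l}$ when $j_l/2<2i\le j_l$, and $\delta_i=0$ otherwise. For large $l$, this range contains at least $j_l/10$ free indices. By (16), every creation in $(j_l,2j_l]$ has squared error at least $c_24^{-l}j_l$, with $c_2>0$ fixed. Hence $E_{2j_l}\ge c_22^{l-1}\to\infty$.

For b), put $\delta_i=0.005\,i^{-(1+\epsilon)/2}$. By (16), $e_{I_n}^2\ge c_3I_n^{1-\epsilon}$ for some $c_3>0$ and all large $n$. Summing over $I_n\le k$ completes the proof. ∎

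### 5.3. Discussion

**Remark 7.** The threshold in Theorem 3a) is exact under the timing of Section 2. If $\sup_j(B_{2j}-B_j)<\infty$, then Remark 2c) and Theorem 1 bound $E_k$ on every bounded stream with those creation times.

**Remark 8.** The exponent in Theorem 3b) cannot exceed one. With $\alpha_n=0$, Eqns. (1) and (8) give $\max_nT_{n,k}\le\sum_{j\le k}y_j^2$. Hence $\max_n\|a_{n,k}\|^2=O(k)$ and $E_k=O(k)$ on all bounded data.

**Remark 9.** The instability is caused by Eqn. (1), and it has a simple remedy. Inequality (9) holds for any initial consequents. If the mean in (1) is projected onto the ball $\|a\|\le r$, then $J_k\le(A+r)^2B_k/\Omega_0$. Under Assumption 1 and $\beta^*>0$, the modified system satisfies, for every schedule,

$$\limsup_{k\to\infty}E_k\le\frac1{\beta^*}\left(\tau_0^2+\frac{(A+r)^2}{\Omega_0}\limsup_{k\to\infty}\frac{B_k}k\right).$$

## 6. Conclusion

This paper has characterised the proper schedules under which an EFS with averaged initialisation and local RLS learning, using common weights for prediction and updating, is stable in the worst case. They are exactly the schedules satisfying Condition G. The resulting bound contains that of [5] as the case of finitely many changes, and SAFL itself can be unstable when the condition fails.

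Several questions remain open. First, the dependence of $K$ on $C$ and $\theta$ has not been optimised. Second, Theorem 1 does not cover different weights for prediction and updating. Third, the unstable streams are deliberately constructed, and stochastic assumptions may permit faster evolution. Finally, it would be useful to have similar criteria for systems that merge rules [9] or add local models by other mechanisms [4].

## References

[1] P. Angelov, D. Filev, An approach to online identification of Takagi-Sugeno fuzzy models, IEEE Trans. Syst. Man Cybern. B 34 (1) (2004) 484–498.

[2] K. Azoury, M. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

[3] N. Bari, S. Stechkin, Best approximations and differential properties of two conjugate functions, Trudy Moskov. Mat. Obshch. 5 (1956) 483–522.

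[4] Y. Ferreira, I. Lima, P. Mapa, F. Campos, A. Braga, Locally linear continual learning for time series based on VC-theoretical generalization bounds, arXiv:2603.13674, 2026.

[5] X. Gu, Q. Shen, A self-adaptive fuzzy learning system for streaming data prediction, Inf. Sci. 579 (2021) 623–647.

[6] G. Hardy, J. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.

[7] B. Hassibi, T. Kailath, $H^\infty$ bounds for least-squares estimators, IEEE Trans. Autom. Control 46 (2) (2001) 309–314.

[8] M. Kumon, A. Takemura, K. Takeuchi, Sequential optimizing strategy in multi-dimensional bounded forecasting games, Stoch. Process. Appl. 121 (2011) 155–183.

[9] Z. Mei, T. Zhao, X. Gu, A dynamic evolving fuzzy system for streaming data prediction, IEEE Trans. Fuzzy Syst. 32 (2024).

[10] H. Rong, P. Angelov, X. Gu, J. Bai, Stability of evolving fuzzy systems based on data clouds, IEEE Trans. Fuzzy Syst. 26 (5) (2018) 2774–2784.

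[11] W. Sethares, D. Lawrence, C. Johnson, R. Bitmead, Parameter drift in LMS adaptive filters, IEEE Trans. Acoust. Speech Signal Process. 34 (4) (1986) 868–879.

[12] I. Škrjanc, J. Iglesias, A. Sanchis, D. Leite, E. Lughofer, F. Gomide, Evolving fuzzy and neuro-fuzzy approaches in clustering, regression, identification, and classification: a survey, Inf. Sci. 490 (2019) 344–368.

[13] K. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, Kybernetika 33 (1) (1997) 17–40.

[14] S. Xu, C. Li, On instability of LS-based self-tuning systems with bounded disturbances, arXiv:1901.02128, 2019.

[15] F. Zhdanov, Y. Kalnishkan, An identity for kernel ridge regression, arXiv:1112.1390, 2011.

[16] F. Zhdanov, V. Vovk, Competing with Gaussian linear experts, arXiv:0910.4683, 2009.
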